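# Linear programming directions in smooth multiobjective optimization: counterexamples and a short convergence proof under a selection rule

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C29, 65K05, 90C30

**Keywords:** Multiple objective programming; Joint decreasing direction; Linear programming; Armijo rule; Weakly Pareto efficient solutions

## Abstract

Grad, Illés and Rigó (2026) state that all accumulation points of their algorithms for unconstrained, sign constrained and linearly constrained multiobjective problems are substationary. Their algorithms accept any optimal solution of a linear programming subproblem as a direction. We show that in this generality the statement is false on every such feasible set of dimension at least two, even for strictly convex quadratic objectives, and true in dimension at most one. We then give one short proof of the intended conclusion for all three problem classes, under an additional condition on the directions. The condition is necessary for bounded runs, and it can be enforced by solving one linear programming problem per iteration. The objectives need only be continuously differentiable, and the feasible set may be unbounded. Under the same condition, convex objectives yield weakly Pareto efficient accumulation points.

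## 1. Introduction

In a multiobjective optimization problem (MOP), several functions are to be made small over a common feasible set. A feasible point is weakly Pareto efficient when no other feasible point improves all of them strictly. Descent methods look for such points by moving along directions that decrease every objective, see Mukai (1980) and Fliege and Svaiter (2000). Their basic convergence property is that accumulation points satisfy a first order necessary condition, here called substationarity.

Building on Illés and Lovics (2018), Grad et al. (2026) introduced three descent algorithms whose directions come from linear programming. Their main result, given for the three problem classes as Theorems 4.2, 5.3 and 6.3, asserts this convergence property. Their subproblems have infinitely many optimal solutions in general, and Sections 1 and 8 of their paper explicitly allow any of them.

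**In that generality the three theorems are false, so no proof at their stated strength exists.** We prove the following instead, for continuously differentiable objectives.

- The conclusion holds for every run whose directions satisfy condition (C) below (Theorem 4.2). For bounded runs, (C) is also necessary (Proposition 4.4).
- Optimal solutions of the original subproblems that satisfy (C) can be found by linear programming. With this selection, all three theorems hold with no additional hypothesis on the problem, and without the boundedness assumed in the third (Theorem 4.3).
- With arbitrary selection, the conclusion is guaranteed exactly when the feasible set has dimension at most one (Corollary 5.3). Using only optimal vertices does not restore it (Example 2).

The convergence proof consists of one mean value estimate and one comparison with a fixed feasible point. Its ingredients are classical and are credited in Section 3.1. We know of no earlier counterexample to the three theorems, and of no earlier correction.

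Section 2 characterizes substationary points. Section 3 writes the three algorithms as one scheme and reviews related proofs. Section 4 contains the convergence proof, and Section 5 treats arbitrary directions. Examples and conclusions follow in Sections 6 and 7.

For vectors, $\leqq$ and $<$ are meant componentwise, $\mathbf e$ is the all-one vector, and $\mathbb R^n_\oplus$ is the nonnegative orthant. The symbol $\|\cdot\|$ stands for the **maximum norm** and the matrix norm it induces. The Jacobian of $F=(F_1,\dots,F_m)^T$ is $JF$, and $F$ is called convex when all $F_i$ are.

## 2. Basic results on substationary points

We study the problem

$$
\operatorname{Min}\ F(x),\qquad x\in\mathcal F=\{x\in\mathbb R^n: Ax=b,\ x_j\ge 0\text{ for } j\in S\},\tag{MOP}
$$

where $S\subseteq\{1,\dots,n\}$ and the equations may be absent. Throughout, $\mathcal F$ is nonempty and $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable on $\mathcal F$. This covers the three feasible sets of Grad et al. (2026), namely $\mathbb R^n$, $\mathbb R^n_\oplus$ and $\{x\in\mathbb R^n_\oplus:Ax=b\}$.

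For $x\in\mathcal F$, put $I_0(x)=\{j\in S:x_j=0\}$ and

$$
T(x)=\{q: Aq=0,\ q_j\ge0\text{ for }j\in I_0(x)\},\qquad
Q(x)=\{q\in T(x):JF(x)q\leqq-\mathbf e\}.
$$

A vector $q$ lies in $T(x)$ exactly when $x+sq\in\mathcal F$ for some $s>0$, and then this holds for all smaller $s>0$.

**Definition 2.1.** A point $x\in\mathcal F$ is

- *weakly Pareto efficient* if no $y\in\mathcal F$ satisfies $F(y)<F(x)$;
- *substationary* if $JF(x)^Tw=A^T\pi+\mu$ for some $w\geqq0$ with $\mathbf e^Tw=1$, some $\pi$, and some $\mu\geqq0$ vanishing outside $I_0(x)$.

**Remark 1.** Without constraints, substationarity reads $w^TJF(x)=0$, as in Grad et al. (2026, Section 2). With constraints, it is the Karush–Kuhn–Tucker system $(\mathcal E_2)$ by which they certify substationarity in their Theorem 6.1. The equation $w^TJF(x)=0$ implies this system, so our counterexamples apply under either reading.

We use Motzkin's transposition theorem (Mangasarian, 1969, Chapter 2). For matrices $B,D,A$ with $n$ columns, where $B$ has at least one row, exactly one of the following systems is solvable:

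$$
Bq<0,\ \ Dq\geqq0,\ \ Aq=0;\qquad\qquad B^Tw=A^T\pi+D^T\nu,\ \ w\geqq0,\ \ w\ne0,\ \ \nu\geqq0 .
$$

**Lemma 2.1.** *For $x\in\mathcal F$ the following are equivalent:*

*(a) $x$ is not substationary;*

*(b) $JF(x)(y-x)<0$ for some $y\in\mathcal F$;*

*(c) $Q(x)\neq\emptyset$.*

*Weakly Pareto efficient points are substationary. The converse holds if $F$ is convex on $\mathcal F$.*

**Proof.** By Motzkin's theorem, (a) means that $JF(x)q<0$ for some $q\in T(x)$. Rescaling $q$ shows that this is equivalent to (b), and also to (c).

Under (b), a short step towards $y$ decreases all objectives, so $x$ is not weakly Pareto efficient. If $F$ is convex and $F(y)<F(x)$ for some $y\in\mathcal F$, then $JF(x)(y-x)\leqq F(y)-F(x)<0$, which is (b). □

## 3. Common scheme for the three algorithms

At an iterate $x$, each of Algorithms 4.1, 5.1 and 6.1 of Grad et al. (2026) solves

$$
\max\{q_0:\ JF(x)q+q_0\mathbf e\leqq0,\ \ q\in T(x),\ \ 0\le q_0\le1\}.\tag{LP$(x)$}
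$$

A feasible pair with $q_0>0$ remains feasible after division by $q_0$. Hence the optimal value is $0$ if $Q(x)=\emptyset$, and otherwise the optimal set is $Q(x)\times\{1\}$. The three algorithms are therefore the following scheme on their respective feasible sets.

> **Algorithm 3.1.** The scheme of Grad, Illés and Rigó
>
> **[Step 1]** Fix $x^0\in\mathcal F$ and $\beta\in(0,1)$. Set $k=0$ and $J=\{1,\frac12,\frac14,\dots\}$.
>
> **[Step 2]** If $Q(x^k)=\emptyset$, STOP. Otherwise pick any $q^k\in Q(x^k)$.
>
> **[Step 3]** Set $v^k=s_kq^k$, where $s_k$ is the largest $s\in(0,1]$ with $x^k+sq^k\in\mathcal F$.
>
> **[Step 4]** Let $t_k$ be the largest $t\in J$ with $F(x^k+tv^k)\leqq F(x^k)+\beta t\,JF(x^k)v^k$.
>
> **[Step 5]** Set $x^{k+1}=x^k+t_kv^k$, increase $k$ by one and return to Step 2.

Step 3 is their ratio test, with $s_k=\min\{1,\sigma\}$ in their notation. Without constraints, $s_k=1$. Nothing below changes if $J$ starts at $\frac12$.

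Since $JF(x^k)v^k<0$ and $\beta<1$, differentiability shows that all small $t>0$ pass the test in Step 4. Thus $t_k$ exists and $F(x^{k+1})<F(x^k)$. The segment from $x^k$ to $x^k+v^k$ lies in $\mathcal F$, so the iterates are feasible. By Lemma 2.1, the scheme stops exactly at substationary points. A *run* is a sequence of iterates produced by some choice of the $q^k$.

### 3.1. Convergence proofs for related methods

*Compactness proofs.* For Armijo steps without a Lipschitz assumption, the usual multiobjective argument is that of Fliege and Svaiter (2000). A detailed version for the conditional gradient method is in Assunção et al. (2023, Theorem 8). The argument distinguishes whether the stepsizes tend to zero. If they do, it extracts convergent directions, finds an objective that rejects infinitely many trial steps, and passes to the limit in the rejected inequalities. Grad et al. (2026) follow this pattern, with a further extraction that fixes the active set. The argument needs bounded directions, which Algorithm 3.1 does not provide (Remark 3).

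*Uniform decrease.* We use instead the principle of Polak (1968, 1971): a descent method cannot accumulate at a point near which each step gains a fixed amount.

*Conditions on directions.* Our condition (C) is a variant of the gradient-related condition, see Bertsekas (1999, Section 1.2). Multiobjective conditions of this type for unconstrained problems appear in Gonçalves et al. (2022) and Lapucci (2024). Hu et al. (2026) obtain rates from an alignment condition, assuming Lipschitz gradients.

*Normalized subproblems.* Bounding the direction in the subproblem goes back to Zoutendijk (1960), and keeping the inactive constraints in it to Topkis and Veinott (1967). The multiobjective linear programming version with the maximum norm is due to Fliege and Svaiter (2000), see also Della Santa (2026). The auxiliary problem in the next section is of this kind.

## 4. Convergence under a selection rule

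We measure the quality of the $k$th direction by

$$
g_k=\frac{\min_i\,\bigl(-\nabla F_i(x^k)^Tv^k\bigr)}{M_k}>0,\qquad\text{where } M_k=\max\{1,\|v^k\|\}.
$$

We compare it with the optimal value $\tau(x)$ of the linear programming problem

$$
\max\{\tau:\ JF(x)d+\tau\mathbf e\leqq0,\ \ x+d\in\mathcal F,\ \ \|d\|\le1,\ \ 0\le\tau\le1\},\tag{LPN$(x)$}
$$

whose feasible set is compact and contains $(0,0)$.

**Lemma 4.1.** *In any infinite run of Algorithm 3.1, if $x^k\to\bar x$ along an infinite index set $K$, then $g_k\to0$ along $K$.*

**Proof.** Fix $\varepsilon>0$. Choose $\eta\in(0,1]$ such that $\|JF(y)-JF(z)\|\le(1-\beta)\varepsilon$ for all $y,z\in\mathcal F$ within distance $2\eta$ of $\bar x$.

Consider any $k$ with $\|x^k-\bar x\|\le\eta$ and $g_k\ge\varepsilon$, so that $\varepsilon M_k\mathbf e\leqq-JF(x^k)v^k$. Pick $t\in J$ with $\eta/2\le tM_k\le\eta$. The mean value theorem, applied to each $F_i$, gives

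$$
F(x^k+tv^k)-F(x^k)\ \leqq\ t\,JF(x^k)v^k+(1-\beta)\,t\,\varepsilon M_k\mathbf e\ \leqq\ \beta t\,JF(x^k)v^k .
$$

Hence $t_k\ge t$, and

$$
F_1(x^k)-F_1(x^{k+1})\ \ge\ \beta t_k\varepsilon M_k\ \ge\ \beta\varepsilon\eta/2 .
$$

The sequence $F_1(x^k)$ decreases and is bounded below by $F_1(\bar x)$, so there are only finitely many such $k$. □

**Theorem 4.2.** *Suppose that an infinite run of Algorithm 3.1 satisfies*

$$
\tau(x^k)\le c\,g_k+\varepsilon_k\quad\text{for all }k,\tag{C}
$$

*for some constant $c>0$ and some sequence $\varepsilon_k\to0$. Then each of its accumulation points is substationary, and is weakly Pareto efficient if $F$ is convex on $\mathcal F$.*

**Proof.** Let $x^k\to\bar x$ along $K$. Lemma 4.1 and (C) give $\tau(x^k)\to0$ along $K$.

If $\bar x$ is not substationary, take $y$ from Lemma 2.1(b) and move it towards $\bar x$ so that $\|y-\bar x\|<1$. Then $JF(\bar x)(y-\bar x)<-\varepsilon\mathbf e$ for some $\varepsilon\in(0,1)$. Both strict inequalities persist with $x^k$ in place of $\bar x$ for large $k\in K$. Thus $(y-x^k,\varepsilon)$ is feasible for LPN$(x^k)$, and $\tau(x^k)\ge\varepsilon$, a contradiction.

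The convex case follows from Lemma 2.1. □

Condition (C) can be enforced by specifying the choice that Step 2 leaves open.

> **Algorithm 4.1.** The scheme with a selection rule
>
> Run Algorithm 3.1, carrying out Step 2 as follows.
>
> **[Step 2]** Find any optimal solution $(d,\tau)$ of LPN$(x^k)$. If $\tau=0$, STOP. Otherwise set $q^k=d/\tau$.

**Theorem 4.3.** *Every run of Algorithm 4.1 is a run of Algorithm 3.1. Either it stops at a substationary point, or it is infinite and all its accumulation points are substationary. If $F$ is convex on $\mathcal F$, these points are weakly Pareto efficient.*

**Proof.** If $q\in Q(x^k)$, then $(sq,s)$ is feasible for LPN$(x^k)$ for small $s>0$, so $\tau>0$. Conversely, if $\tau>0$, then $d/\tau\in Q(x^k)$. Hence the two stopping tests agree and $q^k$ is an admissible choice.

Since $x^k+\tau q^k\in\mathcal F$ and $\tau\le1$, we have $s_k\ge\tau$. So $v^k=\lambda d$ with $\lambda\ge1$. It follows that

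$$
M_k\le\lambda\quad\text{and}\quad JF(x^k)v^k\leqq-\lambda\tau\mathbf e,\qquad\text{whence}\qquad g_k\ge\tau .\tag{1}
$$

Thus (C) holds with $c=1$ and $\varepsilon_k=0$, and Theorem 4.2 applies. □

**Remark 2.** This completes the convergence proof for all three problem classes. Compared with the compactness proofs of Section 3.1, it has no case distinction on stepsizes, no limit of directions, and no pigeonhole argument over objectives or active sets. The only subsequence is the one that defines $\bar x$.

For bounded runs, no condition weaker than (C) gives the conclusion.

**Proposition 4.4.** *If an infinite run of Algorithm 3.1 is bounded and all its accumulation points are substationary, then it satisfies (C).*

**Proof.** It suffices to show that $\tau(x^k)\to0$, since we may then take $\varepsilon_k=\tau(x^k)$. If this fails, then along some subsequence $x^k\to\bar x$ and optimal solutions of LPN$(x^k)$ converge to a pair $(\bar d,\bar\tau)$ with $\bar\tau>0$. In the limit, $\bar x+\bar d\in\mathcal F$ and $JF(\bar x)\bar d\leqq-\bar\tau\mathbf e$. By Lemma 2.1, $\bar x$ is not substationary, a contradiction. □

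**Remark 3.** Lemma 4.1 also locates the error in the proof of Theorem 4.2 of Grad et al. (2026), which their two later proofs reuse. From $t_k\to0$ and $\|t_kv^k\|\to0$, their relations (8) and (9), they infer that $\{v^k\}$ is bounded. But without constraints $JF(x^k)v^k\leqq-\mathbf e$, so $g_k\ge1/M_k$. By Lemma 4.1, $\|v^k\|\to\infty$ along *every* convergent subsequence of the iterates.

## 5. The scheme with arbitrary directions

We now determine on which feasible sets the selection rule can be dropped. The dimension of $\mathcal F$ is that of its affine hull.

**Proposition 5.1.** *If $\dim\mathcal F\le1$, every infinite run of Algorithm 3.1 satisfies (C).*

**Proof.** Let $(d,\tau)$ be optimal for LPN$(x^k)$. Then $\tau>0$, because $Q(x^k)\ne\emptyset$. The vectors $v^k$ and $d$ are parallel, and both have negative inner product with $\nabla F_1(x^k)$. So $v^k=\lambda d$ with $\lambda>0$.

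If $\lambda\ge1$, then (1) applies. If $\lambda<1$, then $x^k+(s_k/\lambda)q^k=x^k+d\in\mathcal F$, and the maximality of $s_k$ forces $s_k=1$. Hence $v^k=q^k$ and $M_k=1$, so $g_k\ge1\ge\tau$. □

In higher dimensions, $Q(x)$ can contain directions that are almost tangent to a level set. Strict convexity then permits only very short steps.

**Theorem 5.2.** *Let $\dim\mathcal F\ge2$ and let every $F_i$ be strictly convex on $\mathcal F$. Let $x^0$ be a relative interior point of $\mathcal F$ that is not substationary. For all $\beta\in(0,1)$ and $\rho>0$, some infinite run of Algorithm 3.1 from $x^0$ converges to a point within distance $\rho$ of $x^0$ that is neither substationary nor weakly Pareto efficient.*

**Proof.** Let $L$ be the linear space parallel to the affine hull of $\mathcal F$. For fixed $y$, the inequality in Lemma 2.1(b) persists near $x^0$. After decreasing $\rho$, we may therefore assume that

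$$
U=\{x\in x^0+L:\|x-x^0\|\le\rho\}
$$

lies in $\mathcal F$ and contains no substationary point. We choose the directions inductively so that

$$
\|x^{k+1}-x^k\|<\delta_k:=2^{-k-1}\rho .\tag{2}
$$

Suppose that (2) holds for all indices below $k$. Then $\|x^k-x^0\|\le\rho-2\delta_k$. Thus $x^k\in U$, and $x^k+\delta_ku\in U$ for every unit vector $u\in L$. In particular $T(x^k)=L$, and by Lemma 2.1 there is some $p\in Q(x^k)$.

The continuous function $u\mapsto\max_i\nabla F_i(x^k)^Tu$ is negative at $p/\|p\|$ and positive at $-p/\|p\|$. The unit sphere of $L$ is connected, since $\dim L\ge2$. Hence there are a unit vector $u\in L$ and an index $i$ with

$$
JF(x^k)u\leqq0,\qquad \nabla F_i(x^k)^Tu=0 .
$$

Strict convexity gives $F_i(x^k+\delta_ku)>F_i(x^k)$.

For every $\lambda\ge0$, the vector $p+\lambda u$ belongs to $Q(x^k)$, and its normalization tends to $u$ as $\lambda\to\infty$. Take $q^k=p+\lambda u$ with $\lambda$ so large that

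$$
F_i(z)>F_i(x^k),\qquad\text{where } z=x^k+\delta_k\,q^k/\|q^k\| .
$$

If (2) failed, $z$ would lie on the segment from $x^k$ to $x^{k+1}$. Convexity and $F_i(x^{k+1})<F_i(x^k)$ would then give $F_i(z)\le F_i(x^k)$. This contradiction proves (2).

The run is therefore infinite and converges to a point of $U$. This point is not substationary, so by Lemma 2.1 it is not weakly Pareto efficient. □

**Corollary 5.3.** *Fix $\mathcal F$, $m$ and $\beta$. Consider the assertion that, for every continuously differentiable $F$, all accumulation points of all infinite runs of Algorithm 3.1 are substationary. It is true if $\dim\mathcal F\le1$. If $\dim\mathcal F\ge2$, it is false already for strictly convex quadratic objectives.*

**Proof.** The first part follows from Proposition 5.1 and Theorem 4.2. For the second, take a relative interior point $x^0$, a point $a\in\mathcal F\setminus\{x^0\}$, and $F_i(x)=(x-a)^T(x-a)$ for all $i$. Lemma 2.1(b) holds at $x^0$ with $y=a$, so Theorem 5.2 applies. □

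**Remark 4.** With $m=2$, the feasible sets $\mathbb R^2$, $\mathbb R^2_\oplus$ and $\{x\in\mathbb R^4_\oplus:x_1+x_3=1,\ x_2+x_4=1\}$ refute Theorems 4.2, 5.3 and 6.3 of Grad et al. (2026), respectively, including their convex versions. The proof of Theorem 5.2 uses only that each step follows $q^k$, stays feasible and decreases $F$. Hence no other line search with these properties repairs those statements.

## 6. Examples

In all three examples, $\beta\in(0,1)$ is arbitrary. The first is the unconstrained test problem of Grad et al. (2026, Example 1).

**Example 1.** On $\mathbb R^2$, the functions

$$
F_1=\tfrac14\bigl((x_1-1)^4+2(x_2-2)^4\bigr),\quad F_2=e^{(x_1+x_2)/2}+x_1^2+x_2^2,\quad F_3=\tfrac16\bigl(e^{-x_1}+2e^{-x_2}\bigr)
$$

are strictly convex. At the starting point $(-1,2)^T$ used there, their partial derivatives with respect to $x_1$ are $-8$, $\frac12\sqrt e-2$ and $-e/6$. All are negative, so this point is not substationary. By Theorem 5.2, some admissible run from it converges to a point that is not substationary. This makes no claim about the particular runs reported in that paper.

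Failure can also occur under a natural rule that leaves no freedom of choice.

**Example 2 (optimal vertices).** Let $\mathcal F=\mathbb R^2$, $x^0=(1,0)^T$ and

$$
F_i(x)=3x_1^2+(x_2-i)^2,\qquad i=1,2 .
$$

The substationary points form the segment $\{0\}\times[1,2]$. At $x=(a,0)^T$ with $a\ne0$,

$$
Q(x)=\{q:\ 6aq_1-2q_2\le-1,\ \ 6aq_1-4q_2\le-1\}.
$$

So LP$(x)$ has exactly one optimal vertex, given by $q=(-1/(6a),0)^T$ and $q_0=1$. Always choose it. Then $x^k=(a_k,0)^T$ with

$$
a_{k+1}=a_k-\frac{t_k}{6a_k}.
$$

If $a_k$ is rational and nonzero, so is $a_{k+1}$. Indeed, $6a_k^2=t_k$ is impossible, because the prime $3$ has an odd exponent on the left and exponent zero on the right. The run is therefore infinite, and $|a_k|\le1$ because $F_1$ decreases.

By Remark 3, $1/(6|a_k|)\to\infty$ along every convergent subsequence. Hence $x^k\to(0,0)^T$. This point is not substationary, and $F(0,1)=(0,1)^T<(1,4)^T=F(0,0)$.

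With constraints, bounded directions do not suffice either. The cause is the jamming phenomenon described by Wolfe (1972).

**Example 3 (bounded directions).** Let $\mathcal F=\mathbb R^3_\oplus$, $x^0=(1,0,1)^T$ and $F_i(x)=x_1+x_2+ix_3$ for $i=1,2$. Choose $q^k=(-2,1,0)^T$ if $x_1^k\ge x_2^k$, and $q^k=(1,-2,0)^T$ otherwise.

If $x_1^k+x_2^k>0$, the coordinate being decreased is positive, so $q^k\in Q(x^k)$. The other of the first two coordinates increases, so $x_1^{k+1}+x_2^{k+1}>0$. The run is thus infinite, and it is bounded because $F_1$ decreases. Every accumulation point has $x_3=1$, so it satisfies Lemma 2.1(b) with $y=0$ and is not substationary.

## 7. Conclusions and further research

The convergence theorems of Grad et al. (2026) need a restriction on the choice of direction whenever the feasible set has dimension at least two. Condition (C) is sufficient, and it is necessary for bounded runs. Algorithm 4.1 enforces it within the original scheme and still solves one linear programming problem per iteration. One short argument then gives the intended conclusion for all three problem classes.

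We have not studied the selection rule numerically. It would be useful to learn how it affects running times, and how small $\tau(x^k)$ becomes when a standard solver is applied directly to LP$(x^k)$.
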